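\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Minimum-Time Quantum Transport in a Harmonic Trap with Bounded Velocity and Bounded Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the minimum-time transport problem for a quantum particle in a one-dimensional harmonic trap of fixed frequency, when the trap starts and stops at rest and both its velocity and the magnitude of its acceleration are bounded. The forward and backward speed limits may differ, and the final excitation energy may be required to vanish or to stay within any given tolerance. For every distance and all values of the bounds, we prove that the optimal motion is unique and determine its switching pattern. The switching times follow from nested scalar equations, each with a single root. The known solutions for bounded velocity alone and for bounded acceleration alone are limiting cases. For long frictionless transports the minimum time is asymptotically governed by Kepler's equation, with an eccentricity set by the acceleration bound.
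\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{oving} atoms and ions between distant sites is a routine operation in quantum information processing and atom interferometry \cite{Qi21}. A transport is called \emph{frictionless} when it leaves the populations of the vibrational levels unchanged. Slow motion achieves this approximately, but properly timed fast motion can achieve it exactly \cite{Reichle06,Couvert08,Torrontegui11}. How fast depends on the limitations of the apparatus. The most basic ones concern the velocity and the acceleration of the trap, and an actual device has both.

For a harmonic trap, each limitation is well understood in the absence of the other. Stefanatos and Li \cite{SL} found the fastest frictionless transport with bounded trap velocity. The classical counterpart, a pendulum whose suspension point has bounded speed, goes back to Chernous'ko \cite{Ch75,CAS80}, and damped and robust versions were studied by Stein and Singh \cite{Stein23}. In these solutions the velocity jumps between its extreme values, which takes infinite acceleration. Hegerfeldt \cite{Heg23} solved the problem with bounded acceleration, and Keppler \cite{Kep26} gave a detailed analysis of the equivalent problem for a flexible structure. There the peak velocity grows without limit with the distance. Joint limits on velocity and acceleration, or force, have long been considered for cranes, by means of quasi-optimal regimes \cite{CAS80}, the necessary conditions of the maximum principle \cite{Auernig87}, and numerical optimization \cite{Zhang14}. We are not aware of an exact solution that covers all distances and all values of the two bounds. Bounds on the motion of the particle relative to the trap lead to a different problem, see \cite{Chen11,Ding20}.

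Here we extend the main theorem of \cite{SL} to simultaneous bounds on the velocity and on the magnitude of the acceleration, for a one-dimensional trap of fixed frequency which starts and stops at rest. We also allow an arbitrary backward speed limit and an arbitrary tolerance on the final excitation, zero included in both cases. Section \ref{sec:formulation} casts the task as a time-optimal problem for a four-dimensional linear system with a state constraint. Section \ref{sec:solution} solves it for all values of the parameters (Theorem \ref{main}). The optimal velocity is obtained by cutting notches, one per trap period, out of the trapezoid or triangle that would be optimal for an empty trap. It is not always a rounded version of the solution in \cite{SL}. The two outer notches can be absent, or they can slide down the sides of the trapezoid, so that the trap brakes on its way up to the speed limit. Moreover, for any fixed finite acceleration bound, the backward motion found in \cite{SL} disappears at long distances (Corollary \ref{kepler}).

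\section{Optimal Control Formulation of the Constrained Transport Problem}
\label{sec:formulation}

A particle of mass $m$ in a harmonic trap with frequency $\omega$ and center $s(t)$ obeys
\begin{equation}
\label{schrodinger}
i\hbar\frac{\partial\psi}{\partial t}=\left[-\frac{\hbar^2}{2m}\frac{\partial^2}{\partial x^2}+\frac{m\omega^2}{2}(x-s)^2\right]\psi,\qquad x\in\mathbb{R}.
\end{equation}
We write $\Psi_j$ and $E_j$ for the eigenfunctions and eigenvalues at $s=0$. The trap has to travel from $s(0)=0$ to $s(T)=d>0$, and its velocity $v=\dot s$ is a Lipschitz function with
\begin{equation}
v(0)=v(T)=0,\qquad -V_-\le v\le V,\qquad |\dot v|\le A,
\end{equation}
where $V,A>0$ and $V_-\ge0$. The following description of the final excitation is known \cite{Reichle06,Couvert08,Torrontegui11}. We include its short derivation.

\begin{prop}
If $\psi(x,0)=\Psi_j(x)$, the mean energy at time $T$ is $E_j+\mathcal{E}$, where
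\begin{equation}
\label{excitation}
\mathcal{E}=\frac{m\omega^2}{2}\left|\int_0^T v(t)e^{i\omega t}dt\right|^2 .
\end{equation}
The transport is frictionless for all initial states if and only if $\mathcal{E}=0$.
\end{prop}

\begin{IEEEproof}
Let $\ddot a+\omega^2(a-s)=0$ with $a(0)=\dot a(0)=0$. The solution of (\ref{schrodinger}) is $e^{i(m\dot ax/\hbar+\phi_j(t))}\Psi_j(x-a)$ for a real phase $\phi_j$ \cite{Leach77,SL}. Since $\Psi_j$ has zero mean position and momentum, the mean energy is $E_j+m|z|^2/2$ with $z=\dot a+i\omega(a-s)$. Integrating $\dot z=i\omega(z-v)$ from $z(0)=0$ gives (\ref{excitation}). If $\mathcal{E}=0$, every eigenfunction arrives as its translate, up to a constant phase, so all populations are preserved. If $\mathcal{E}>0$, the mean energy of an eigenstate changes, and so do its populations.
\end{IEEEproof}

We require $\mathcal{E}\le\mathcal{E}_{\max}$, where $\mathcal{E}_{\max}\ge0$ is given. Measure time in units of $1/\omega$ and put $x_1=\omega^2a/A$, $x_3=\omega^2s/A$, $w=\omega v/A$. The motion is then described by
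\begin{equation}
\dot x_1=x_2,\quad \dot x_2=x_3-x_1,\quad \dot x_3=w,\quad \dot w=u,\qquad |u|\le1,\quad -b\le w\le r,
\end{equation}
and the parameters are
\begin{equation}
r=\frac{\omega V}{A},\qquad b=\frac{\omega V_-}{A},\qquad \gamma=\frac{\omega d}{V},\qquad \varepsilon=\frac{\omega}{A}\sqrt{\frac{\mathcal{E}_{\max}}{2m}} .
\end{equation}
Thus $r$ is the time needed to reach full speed, and $\gamma$ is the same as in \cite{SL}. We write $L=r+b$ and $y_+=\max\{y,0\}$.

\begin{mydef}
A \emph{profile} of duration $T$ is a 1-Lipschitz function $w$ on an interval of length $T$, with values in $[-b,r]$, that vanishes at both ends. Its control is $u=\dot w$ and its \emph{area} is $\int w\,dt$. It is \emph{admissible} if $\hat w=\int we^{it}dt$ satisfies $|\hat w|\le2\varepsilon$.
\end{mydef}

Admissibility is preserved by time translation, by extension with zero, and by multiplication with a constant in $[0,1]$. The transport problem now reads as follows.

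\begin{prob}
\label{problem}
Given $r,\gamma>0$ and $b,\varepsilon\ge0$, find an admissible profile of area $r\gamma$ and minimum duration.
\end{prob}

\section{Time-Optimal Solution and Examples}
\label{sec:solution}

As in \cite{Heg23}, we pass to the problem of going as far as possible in a given time. Let $D(T)$ be the supremum of the areas of admissible profiles of duration $T$, and call an admissible profile that attains it a \emph{maximizer}.

\begin{prop}[Existence and reduction to fixed duration]
\label{existence}
Problem \ref{problem} has a solution, and its duration $T$ satisfies $D(T)=r\gamma$.
\end{prop}

\begin{IEEEproof}
For an integer $j>r/2\pi$, the trapezoid with height $r$, slopes $\pm1$ and duration $r+2\pi j$ has $\hat w=0$ and area $2\pi jr$. For large $j$ it can be scaled down to area $r\gamma$. The minimum duration $T$ is then attained, by the Arzel\`a--Ascoli theorem.

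Suppose that an admissible $w$ on $[0,T]$ has area greater than $r\gamma$. Fix $\mu<1$ such that the same is true of $\mu w$, and let $w_\nu(t)=\mu\nu w(t/\nu)$ on $[0,\nu T]$, where $\nu<1$. This function is $\mu$-Lipschitz with values in $[-\mu b,\mu r]$. As $\nu\to1$, its area tends to that of $\mu w$ and $\hat w_\nu\to\mu\hat w$. If $\varepsilon>0$, it is admissible for $\nu$ near 1.

If $\varepsilon=0$, we cancel $\hat w_\nu$ by adding a combination of fixed nonnegative Lipschitz bumps $\varphi_j$, compactly supported in $(0,T)$, with coefficients that tend to zero. For $b>0$, any two bumps with $\hat\varphi_1,\hat\varphi_2$ independent over $\mathbb{R}$ will do. For $b=0$ we have $T>\pi$, since otherwise $\int w\cos(t-T/2)\,dt>0$. Hence there are three narrow bumps whose $\hat\varphi_j$ span $\mathbb{C}$ positively, and the coefficients can be taken nonnegative.

In each case we get an admissible profile of duration less than $T$ and area greater than $r\gamma$. Scaling it down contradicts the minimality of $T$.
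\end{IEEEproof}

Fix $T>0$. The following choice of the time origin puts the notches at multiples of $2\pi$. Let $\bar r\in[0,2\pi)$ be the remainder of $r$ modulo $2\pi$, and set
\begin{equation}
\label{nsigma}
n=\max\left\{1,\left\lceil\frac{T-r}{2\pi}\right\rceil-\left\lfloor\frac{r}{2\pi}\right\rfloor\right\},\qquad \sigma=\frac T2-(n-1)\pi,\qquad \tau=\sigma-r+\frac{\bar r}{2}.
\end{equation}
Then $\tau\le\pi$, and $\tau>0$ if $n\ge2$. It follows that
\begin{equation}
\label{range}
r-\sigma\ge-\pi\quad\text{for all } n,\qquad r-\sigma<\min\{\sigma,\pi\}\ \text{ and }\ T>2r\quad\text{for } n\ge2 .
\end{equation}
We place all profiles on $[-\sigma,\sigma+2(n-1)\pi]$, and call a profile \emph{symmetric} if it is even about the midpoint $(n-1)\pi$. A symmetric profile is determined by its left half, and
\begin{equation}
\label{F}
\hat w=2F(w),\qquad F(w)=\int_{-\sigma}^{(n-1)\pi}w\cos t\,dt=-\int_{-\sigma}^{(n-1)\pi}u\sin t\,dt .
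\end{equation}
The pointwise largest profile $w_0$ is symmetric and equals $\min\{t+\sigma,r\}$ on the left half. For it,
\begin{equation}
\label{F0}
F_0=F(w_0)=\begin{cases}\cos(\sigma-r)-\cos\sigma=2|\sin(r/2)|\sin\tau,& T\ge2r,\\ 1-\cos\sigma,& T<2r,\end{cases}
\end{equation}
so $F_0\ge0$. If $F_0\le\varepsilon$, then $w_0$ is the unique maximizer.

When $F_0>\varepsilon$ we use a sufficient condition for optimality. For $0<\theta<\pi/2$ put
\begin{equation}
c=\cos\theta,\qquad P(t)=ct-\sin t .
\end{equation}
The function $P$ is odd and satisfies $P(t+2\pi)=P(t)+2\pi c$. It decreases on $[-\theta,\theta]$ and increases on $[\theta,2\pi-\theta]$.

\begin{mydef}
\label{extremal}
A symmetric profile is \emph{extremal} if, for some $\theta$, its left half is a finite union of consecutive arcs $[t',t'']$, each of one of the following kinds.
\begin{enumerate}
\item A boundary arc: $w=r$ and $P'>0$ almost everywhere, or $w=-b$ and $P'<0$ almost everywhere.
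\item A bang arc: $u$ is constantly $1$ or $-1$, with $u\,[P(t'')-P(t)]>0$ for almost every $t$, and either $P(t')=P(t'')$ or $t'=-\sigma$.
\end{enumerate}
\end{mydef}

The function $P(t'')-P(t)$ is the switching function on a bang arc. The next proposition is an instance of the standard sufficiency argument for convex problems with state constraints \cite{Hartl95}.

\begin{prop}[Sufficient condition]
\label{sufficient}
An extremal profile $w$ with $F(w)=\varepsilon$ is the unique maximizer among all admissible profiles of duration $T$, symmetric or not.
\end{prop}

\begin{IEEEproof}
By (\ref{F}), $w$ is admissible. Let $w+h$ be another admissible profile. On a boundary arc $hP'\le0$, and the integral of $hP'$ vanishes only if $h=0$. On a bang arc $u\dot h\le0$. The boundary terms vanish in the integration by parts
\begin{equation*}
\int_{t'}^{t''}hP'\,dt=\int_{t'}^{t''}\dot h\,[P(t'')-P(t)]\,dt\le0,
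\end{equation*}
and equality forces $\dot h=0$. The right half is treated by reflection, because $P'$ is even about the midpoint. Since $h(-\sigma)=0$ and $h\not\equiv0$, summation over the arcs gives $\int hP'dt<0$. Therefore
\begin{equation*}
c\int h\,dt<\int h\cos t\,dt=\int(w+h)\cos t\,dt-2\varepsilon\le0,
\end{equation*}
and $w+h$ has smaller area than $w$.
\end{IEEEproof}

Geometrically, the ends of an inner bang arc are intersections of the sine curve with a line of slope $c$. Without the velocity bounds a single line gives all the switchings \cite{Heg23}. With them, the line is shifted during each boundary arc.

To name the intersections, let $\theta_*\approx1.352$ be the root of $\tan\theta=\theta+\pi$ in $(0,\pi/2)$. For $0<\theta\le\theta_*$ we have
\begin{equation}
0<M:=P(-\theta)=\sin\theta-c\theta\le\pi c=P(\pi).
\end{equation}
Equality holds at $\theta_*$, so $\cos\theta_*<1/\pi$. For $|\ell|\le M$, the equation $P(t)=\ell$ has one root in each of three intervals,
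\begin{equation*}
\xi_1(\ell)\in[-\pi,-\theta],\qquad \xi_2(\ell)\in[-\theta,\theta],\qquad \xi_3(\ell)\in[\theta,\pi].
\end{equation*}
The roots $\xi_1,\xi_3$ increase strictly with $\ell$, and $\xi_1(\ell)=-\xi_3(-\ell)$. The root $\xi_2$ is odd and strictly decreasing. Put $\zeta=\xi_3(M)$.

On $(-\infty,-\pi]$ we have $P\le\max\{P(-\pi),M-2\pi c\}=P(-\pi)$. The level sets of $P$ are finite, so for $\theta\le\theta_*$
\begin{equation}
\label{ramp}
t''\in[-\pi,-\theta]\cup[\zeta,\pi]\quad\Longrightarrow\quad P(t)<P(t'')\ \text{ for almost every } t<t''.
\end{equation}
This will take care of the first bang arc, however long it is. We also need an estimate for chords. If $0<y=t''-t'\le\pi$, $P(t')=P(t'')$ and $0<c\le1/\pi$, then $cy\le\sin(y/2)$, and hence
\begin{equation}
\label{chord}
|\cos t'-\cos t''|=\sqrt{4\sin^2(y/2)-c^2y^2}\ge\sqrt3\,\sin(y/2).
\end{equation}

We first construct the maximizer for $n=1$.

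\begin{lem}[One notch]
\label{short}
Let $n=1$ and $F_0>\varepsilon$. With
\begin{equation}
\label{kappa}
\kappa=\max\{\delta,\sigma-r\},\qquad \eta=(\delta+\kappa-\sigma-b)_+,
\end{equation}
the equation
\begin{equation}
\label{shorteq}
\cos\kappa-\cos\sigma+\cos\delta-\cos\eta=\varepsilon
\end{equation}
has exactly one root $\delta$ in $(0,\min\{\sigma,\pi/2\}]$. The unique maximizer is the symmetric profile whose control takes the values $1,0,-1,0$ between the consecutive points $-\sigma,-\kappa,-\delta,-\eta,0$.
\end{lem}

\begin{IEEEproof}
For each $\delta$ in this range the control defines a profile, whose first arc ends at height $k=\sigma-\kappa\le r$. If $\kappa>\delta$, the second arc has $w=r$. If $\eta>0$, the last arc has $w=-b$. By (\ref{F}), the left side of (\ref{shorteq}) is $F(w)$. It is continuous in $\delta$ and equals $F_0$ at $\delta=0$.

We show that $F(w)\le0$ at the other end of the range. If $\delta=\sigma\le\pi/2$, then $F(w)=\cos\sigma-\cos\eta\le0$, with equality only for $b=0$. If $\delta=\pi/2<\sigma$, then $\kappa\in[\pi/2,\pi]$ by (\ref{range}), and
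\begin{equation*}
\cos\kappa-\cos\sigma=\int_\kappa^{\kappa+k}\sin t\,dt\le\sin\min\{k,\pi/2\}\le\sin\min\{k+b,\pi/2\}=\cos\eta .
\end{equation*}
For $k\ge\pi/2$ the first inequality follows from $\cos\kappa\le0$. For $k<\pi/2$ it holds because the sine decreases on $[\pi/2,3\pi/2]$. Thus a root exists.

Take any root. If $\delta=\sigma$, then $b=\varepsilon=0$, $T\le\pi$ and $w=0$, which is the only admissible profile in that situation. Otherwise $k>0$ and $\eta<\delta$. Let $c$ be the mean of the cosine over $[\eta,\delta]$. Then $\eta<\theta<\delta$ and $P(-\delta)=P(-\eta)$. As $\kappa\le\pi$, the last three arcs satisfy Definition \ref{extremal}.

For the first arc, if $k\le\pi/2$, it lies in $[-3\pi/2,-\theta]$, where $P$ increases. If $k>\pi/2$, then $\eta=0$ and $c=(\sin\delta)/\delta\ge2/\pi$, so (\ref{ramp}) applies. By Proposition \ref{sufficient}, the profile is the unique maximizer. Different values of $\delta$ give different profiles, so the root is unique.
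\end{IEEEproof}

Now let $n\ge2$. We define a family of candidates with parameter
\begin{equation*}
0<\theta\le\bar\theta:=\min\{\sigma,\theta_*\}.
\end{equation*}
As $\ell$ runs through $[-M,M]$, the difference $\xi_3(\ell)-\xi_2(\ell)$ increases strictly from $0$ to $\theta+\zeta$. No bang arc can be longer than $L$, so we define $\lambda\in(-M,M]$ by
\begin{equation}
\xi_3(\lambda)-\xi_2(\lambda)=\min\{L,\theta+\zeta\}.
\end{equation}
Put $\ell_0=(-\lambda)_+$, $\eta=\xi_2(-\ell_0)$ and $\delta=\xi_3(-\ell_0)$. Considering $\lambda\ge0$ and $\lambda<0$ separately, we see that $(\eta,\delta)$ is the only pair with
\begin{equation}
\label{notch}
\eta=(\delta-L)_+<\theta<\delta<\pi,\qquad \sin\delta-\sin\eta=c(\delta-\eta).
\end{equation}
A \emph{notch} at $2\pi j$ is the piece of profile
\begin{equation}
w(t)=r-\min\{L,\ \delta-|t-2\pi j|\},\qquad |t-2\pi j|\le\delta .
\end{equation}
It reduces the area by $\delta^2-\eta^2$, and it reduces $\int w\cos t\,dt$ by $2G(\delta)$, where
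\begin{equation}
G(\delta)=\cos\big((\delta-L)_+\big)-\cos\delta .
\end{equation}

To describe a notch that has slid down the side of the trapezoid, take $\ell\in[\ell_0,M]$, let $\ell'=\min\{\ell,\lambda\}$, and put
\begin{equation}
\label{times}
t_1=\xi_1(\ell),\qquad t_2=\xi_2(\ell),\qquad t_3=\xi_2(\ell'),\qquad t_4=\xi_3(\ell').
\end{equation}
These points are in nondecreasing order and $t_2\le0$. From $-\ell\le-\ell_0\le\ell'\le\ell$ we get
\begin{equation}
\label{order}
|t_3|\le|t_2|\le\theta\le|t_1|\le\delta\le t_4\le\zeta,\qquad t_2-t_1\le t_4-t_3\le L .
\end{equation}
If $t_2<t_3$, then $\lambda<M$ and $t_4-t_3=L$.

The type of the candidate depends on $r-\sigma$, the moment at which uninterrupted acceleration would reach the speed limit. All candidates are symmetric.

\emph{Type I}, when $r-\sigma\le-\delta$. The candidate is $w_0$ with $n$ notches, at $0,2\pi,\ldots,2(n-1)\pi$.

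\emph{Type II}, when $r-\sigma\ge\zeta$. The candidate is $w_0$ with $n-2$ notches, at $2\pi,\ldots,2(n-2)\pi$. Here $\theta+\zeta\le r\le L$, so $\lambda=M$ and $\eta=0$.

\emph{Type III}, when $-\delta<r-\sigma<\zeta$. The control takes the values $1,-1,0,1$ between the consecutive points $-\sigma,t_1,t_2,t_3,t_4$. Between $t_4$ and its mirror image, $w=r$ except for $n-2$ notches at $2\pi,\ldots,2(n-2)\pi$. The level $\ell$ is fixed by the condition $w(t_4)=r$, that is,
\begin{equation}
\label{closing}
2t_1-t_2-t_3+t_4=r-\sigma .
\end{equation}
The left side increases strictly with $\ell$, from $-\delta$ at $\ell_0$ to $\min\{L-\theta,\zeta\}$ at $M$. Since $\theta\le\sigma$ implies $r-\sigma\le L-\theta$, equation (\ref{closing}) has exactly one root whenever $-\delta\le r-\sigma\le\zeta$. The description of the control makes sense only if the first arc has positive length $k=t_1+\sigma$. We shall prove that this is so at the relevant value of $\theta$.

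Let $G_1=\cos t_2-\cos t_1$ and $G_2=\cos t_3-\cos t_4$. By (\ref{notch}) and (\ref{order}), $G_2\ge G_1\ge0$ and $G_2>0$. Whatever the sign of $k$, define
\begin{equation}
\label{f}
f(\theta)=\begin{cases}
F_0-nG(\delta),&\text{type I},\\
F_0-(n-2)G(\delta),&\text{type II},\\
\cos t_1-\cos\sigma-G_1-G_2-(n-2)G(\delta),&\text{type III}.
\end{cases}
\end{equation}
By (\ref{F}), this is the value of $F$ on the candidate whenever the candidate is defined. The following lemma shows that the excitation falls to the prescribed level before the family is exhausted. In particular, more complicated extremals, which start backward or brake repeatedly before reaching full speed, are never needed.

\begin{lem}[Main technical point]
\label{long}
Let $n\ge2$ and $F_0>\varepsilon$. The equation $f(\theta)=\varepsilon$ has exactly one root in $(0,\bar\theta)$. The corresponding candidate is a profile, and it is the unique maximizer.
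\end{lem}

\begin{IEEEproof}
\emph{Step 1: $f$ is continuous and $f(0^+)=F_0$.} Each quantity above is the root of a continuous, strictly monotone equation, so it depends continuously on $\theta$. If $r-\sigma=-\delta$, then $\ell=\ell_0$ and $(t_1,t_2,t_3,t_4)=(-\delta,-\eta,\eta,\delta)$, so the third formula in (\ref{f}) agrees with the first. If $r-\sigma=\zeta$, then $\ell=\lambda=M$, $t_1=t_2=t_3=-\theta$ and $t_4=r-\sigma$, so it agrees with the second.

As $\theta\to0$, we have $M\to0$ and $P(t)\to t-\sin t$ uniformly on $[0,\pi]$. Hence $\zeta\to0$, and with it $\delta$, $\eta$ and all the $t_j$. If $r\ne\sigma$, the type is I or II for small $\theta$, and $f\to F_0$. If $r=\sigma$, then $f\to1-\cos\sigma=F_0$.

\emph{Step 2: the first arc in type III.} If $k\le0$, then $0<\sigma\le|t_1|<\pi$, so $\cos t_1\le\cos\sigma$ and $f\le-G_2<0$. If $k>0$, then $\ell<M$. Indeed, $\ell=M$ and $r-\sigma<\zeta$ would turn (\ref{closing}) into $r-\sigma=L-\theta$, whence $k=\sigma-\theta=-b\le0$. Thus $k>0$ implies $t_1<-\theta<t_2$ and $G_1>0$.

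\emph{Step 3: $f(\bar\theta)<0$.} Suppose first that $\theta=\bar\theta=\sigma$. By (\ref{range}), $-\delta<-\sigma<r-\sigma<\sigma<\zeta$, so the type is III. Also $k\le\sigma-\theta=0$, and Step 2 applies.

Suppose next that $\theta=\bar\theta=\theta_*$. Then $c<1/\pi$ and $\zeta=\pi>r-\sigma$, which excludes type II. In type III we may assume $k>0$. Three cases remain.

(a) Type I. If $\eta=0$, then $(\sin\delta)/\delta=c<2/\pi$, so $\delta>\pi/2$ and $nG(\delta)>2\ge F_0$. If $\eta>0$, then $r\le L=\delta-\eta<\pi$, and (\ref{chord}) gives
\begin{equation*}
nG(\delta)\ge2\sqrt3\sin(L/2)>2\sin(r/2)\ge F_0 .
\end{equation*}

(b) Type III with $t_2<t_3$. Put $y=t_2-t_1\in(0,\pi)$. Since $t_4-t_3=L$, equation (\ref{closing}) gives $k=y-b\le y$. Hence $\cos t_1-\cos\sigma\le2\sin(k/2)\le2\sin(y/2)$. On the other hand, $G_1+G_2\ge2G_1\ge2\sqrt3\sin(y/2)$ by (\ref{chord}), so $f<0$.

(c) Type III with $t_2=t_3$. Here $G_2=G_1+\cos t_1-\cos t_4$, so $f\le1+\cos t_4-2G_1$. The function $q(t)=(\sin t)/P'(t)$ decreases on $(\theta,\pi]$, because $q'(t)=(c\cos t-1)/P'(t)^2$. We have $P(\pi)=M$, $P(t_4)=\ell$, $P(|t_1|)=-\ell$, $P(\theta)=-M$, and $\theta<|t_1|\le t_4$. Consequently
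\begin{align*}
1+\cos t_4&=\int_{t_4}^{\pi}qP'\,dt\le q(t_4)(M-\ell)\le q(|t_1|)(M-\ell)\\
&\le\int_\theta^{|t_1|}qP'\,dt=\cos\theta-\cos t_1\le G_1,
\end{align*}
and $f\le-G_1<0$.

\emph{Step 4: optimality.} By Steps 1 and 3, the equation $f(\theta)=\varepsilon$ has a root in $(0,\bar\theta)$. Take any root. Candidates of types I and II are profiles by (\ref{range}) and (\ref{notch}). In type III, Step 2 gives $k>0$, while (\ref{order}) and (\ref{closing}) give
\begin{equation*}
w(t_1)=r-(t_4-t_3)+(t_2-t_1)\le r,\qquad w(t_2)=w(t_3)=r-(t_4-t_3)\ge-b .
\end{equation*}
The last inequality is an equality if $t_2<t_3$. So this candidate is a profile as well.

We check Definition \ref{extremal}. The first arc ends in $[-\pi,-\theta]$ for types I and III, and in $[\zeta,\pi]$ for type II, so it is covered by (\ref{ramp}). Up to translation by a multiple of $2\pi$, every arc of the left half with $u=-1$ joins the roots $\xi_1,\xi_2$ of one level, and $P$ is above that level in between. Likewise, every later arc with $u=1$ joins the roots $\xi_2,\xi_3$ of one level, and $P$ is below that level in between. Modulo $2\pi$, the arcs with $w=-b$ lie in $[-\theta,\theta]$, and those with $w=r$ lie outside $(-\theta,\theta)$. The profile is therefore extremal, and it is the unique maximizer by Proposition \ref{sufficient}.

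\emph{Step 5: uniqueness of the root.} A root of type II requires $n\ge3$, since $F_0>\varepsilon$. A root of type III has $t_1<t_2$ by Step 2. Hence the left half of the maximizer always contains an arc with $u=-1$. The mean of the cosine over the first maximal arc of this kind is $c$, so the maximizer determines $\theta$.
\end{IEEEproof}

We can now state the solution. The type can be read off from explicit inequalities, and for types I and II the parameter $\theta$ need not be found first.

\begin{theorem}[Optimal solution]
\label{main}
For all $r,\gamma>0$ and $b,\varepsilon\ge0$, Problem \ref{problem} has a unique solution, up to the choice of the time origin. It is the maximizer whose duration is the only root $T$ of
\begin{equation}
\label{law}
D(T)=r\gamma .
\end{equation}
At this root, the integer $n$ in (\ref{nsigma}) equals
\begin{equation}
\label{ngamma}
n=\max\left\{1,\left\lceil\frac{\gamma}{2\pi}\right\rceil-\left\lfloor\frac{r}{2\pi}\right\rfloor\right\}.
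\end{equation}
The optimal profile is symmetric, and its control takes values in $\{1,0,-1\}$ with at most $4n+2$ switchings. For each $T>0$, with $n,\sigma,F_0$ from (\ref{nsigma}) and (\ref{F0}) and with $S=(F_0-\varepsilon)_+$, the maximizer and $D(T)$ are as follows.
\begin{enumerate}
\item If $S=0$, the maximizer is $w_0$. Its area is $r(T-r)$ for $T\ge2r$, and $T^2/4$ otherwise.

\item If $S>0$ and $n=1$, the maximizer is given by (\ref{kappa}) and (\ref{shorteq}), and
\begin{equation}
D(T)=\sigma^2-\kappa^2-\delta^2+\eta^2 .
\end{equation}

\item If $S>0$ and $n\ge2$, let
\begin{equation}
\label{deltaI}
\delta_{\rm I}=\begin{cases}\arccos(1-S/n),&\text{if this is at most } L,\\[1mm] \dfrac L2+\arcsin\dfrac{S}{2n\sin(L/2)},&\text{otherwise}.\end{cases}
\end{equation}
The maximizer is of type I if and only if $\delta_{\rm I}\le\sigma-r$. In that case $\delta=\delta_{\rm I}$, $\eta=(\delta-L)_+$ and
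\begin{equation}
\label{DI}
D(T)=r(T-r)-n(\delta^2-\eta^2).
\end{equation}

\item If $S>0$ and $n\ge3$, let $\delta_{\rm II}=\arccos(1-S/(n-2))$ and $c_{\rm II}=(\sin\delta_{\rm II})/\delta_{\rm II}$. The maximizer is of type II if and only if
\begin{equation}
\label{testII}
r>\sigma\quad\text{and}\quad c_{\rm II}(r-\sigma+\arccos c_{\rm II})\ge\sin(r-\sigma)+\sqrt{1-c_{\rm II}^2}.
\end{equation}
In that case $\delta=\delta_{\rm II}$, $\eta=0$ and
\begin{equation}
D(T)=r(T-r)-(n-2)\delta^2 .
\end{equation}

\item In all remaining cases the maximizer is of type III. Its switching times are given by (\ref{notch}), (\ref{times}) and (\ref{closing}) at the only root of $f(\theta)=\varepsilon$ in $(0,\bar\theta)$, and
\begin{equation}
\label{DIII}
D(T)=2(n-1)\pi r+\sigma^2-2t_1^2+t_2^2+t_3^2-t_4^2-(n-2)(\delta^2-\eta^2).
\end{equation}
If $b\ge r$, in particular for equal speed limits, then $t_2=t_3$.
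\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For every $T$ the maximizer is unique, by the remark after (\ref{F0}) and Lemmas \ref{short} and \ref{long}. The areas follow by integrating the piecewise linear profiles. A profile of type I with $\eta>0$ has at most $4n+3$ arcs, and no other case has more.

Extension by zero shows that $D$ is nondecreasing. Suppose that $T<T'$ and $D(T)=D(T')>0$. Placing the maximizer of duration $T$ at two different positions in an interval of length $T'$ would give two maximizers of duration $T'$. Hence $D$ increases strictly wherever it is positive. Together with Proposition \ref{existence}, this shows that (\ref{law}) has exactly one root, that this root is the minimum time, and that the solution is unique.

For an integer $j>r/2\pi$ we have $D(r+2\pi j)=2\pi jr$, because $F_0=0$ at this duration. So the minimum time is at most $r+2\pi j$ if and only if $\gamma\le2\pi j$. This proves (\ref{ngamma}).

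We turn to the criterion in point 3. We have $G'(\delta)=\sin\delta-\sin\eta$ with $\eta=(\delta-L)_+$. Thus $G$ increases strictly on the interval $J=\{\delta>0:\delta+\eta<\pi\}$, which contains $(0,\pi/2]$ and every $\delta$ satisfying (\ref{notch}). Moreover
\begin{equation}
\label{Gtop}
G(\pi/2)=\sin\min\{L,\pi/2\}\ge|\sin(r/2)|\ge S/2 .
\end{equation}
Therefore $nG(\delta)=S$ has exactly one root in $J$. It is at most $\pi/2$ and is given by (\ref{deltaI}). A maximizer of type I must thus have $\delta=\delta_{\rm I}\le\sigma-r$.

Conversely, let $\delta=\delta_{\rm I}\le\sigma-r$, and let $c=\cos\theta$ be the mean of the cosine over $[\eta,\delta]$. Then (\ref{notch}) holds and $\theta<\delta<\sigma$. We also have $c>1/\pi$. This is clear if $\eta=0$. If $\eta>0$ and $c\le1/\pi$, then (\ref{chord}) would give $G(\delta)\ge\sqrt3\sin(L/2)>S/n$. Hence $\theta<\bar\theta$, the candidate at $\theta$ is of type I, and $f(\theta)=\varepsilon$. It is the maximizer by Lemma \ref{long}.

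For point 4, a maximizer of type II has $\eta=0$ and $(n-2)(1-\cos\delta)=S$, so $\delta=\delta_{\rm II}$ and $c=c_{\rm II}$. From $\zeta\le r-\sigma<\pi$ we get $r>\sigma$ and $P(r-\sigma)\ge M$, which is (\ref{testII}).

Conversely, assume (\ref{testII}), and take $c=c_{\rm II}$ and $\theta=\arccos c$. Then $P(r-\sigma)\ge P(-\theta)>0$. Since $P$ is negative on $(0,\theta]$ and increases on $[\theta,\pi]$, it follows from (\ref{range}) that $\theta<r-\sigma<\sigma$ and $P(\pi)>P(-\theta)$. So $\theta<\bar\theta$ and $\zeta\le r-\sigma$. The candidate at $\theta$ is of type II, with $\delta=\delta_{\rm II}$ and $f(\theta)=\varepsilon$, and Lemma \ref{long} applies again. Type II cannot occur for $n=2$, so type III accounts for all remaining cases.

Finally, let $b\ge r$ and suppose that a maximizer of type III has $t_2<t_3$. Put $p=|t_1|$ and $y=t_2-t_1$. Then $0<y\le p<\pi$ and $y\le L\le2b$, so $0<k=y-b\le y/2$. With $\mu=(\sin p)/p>0$, we have $\sin t\ge\mu t$ on $[0,p]$ and $\sin t\le\mu t$ on $[p,2\pi]$. Using $G_2\ge G_1$, we obtain
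\begin{equation*}
f\le\int_p^{p+k}\sin t\,dt-2\int_{p-y}^p\sin t\,dt\le\mu\left(pk+\frac{k^2}{2}-2py+y^2\right)\le\mu y\left(\frac{9y}{8}-\frac{3p}{2}\right)<0,
\end{equation*}
which contradicts $f=\varepsilon$.
\end{IEEEproof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.35cm,y=1.3cm,font=\footnotesize]
\begin{scope}
\draw[->] (-1.2,0)--(7.3,0) node[right]{$t/\pi$};
\foreach \j in {0,2,4,6} \draw (\j,0.04)--(\j,-0.04) node[below]{\j};
\draw[dotted] (-1.2,1) node[left]{$V$}--(7.2,1);
\draw[thick] (-1,0)--(-0.5,1)--(-0.333,1)--(0,0.333)--(0.333,1)--(1.667,1)--(2,0.333)--(2.333,1)--(2.5,1)--(3,0);
\node at (-1.8,0.45){I};
\end{scope}
\begin{scope}[yshift=-2.2cm]
\draw[->] (-1.2,0)--(7.3,0) node[right]{$t/\pi$};
\foreach \j in {0,2,4,6} \draw (\j,0.04)--(\j,-0.04) node[below]{\j};
\draw[dotted] (-1.2,1) node[left]{$V$}--(7.2,1);
\draw[thick] (-1,0)--(0.5,1)--(1.667,1)--(2,0.778)--(2.333,1)--(3.667,1)--(4,0.778)--(4.333,1)--(5.5,1)--(7,0);
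\node at (-1.8,0.45){II};
\end{scope}
\begin{scope}[yshift=-4.4cm]
\draw[->] (-1.2,0)--(7.3,0) node[right]{$t/\pi$};
\foreach \j in {0,2,4,6} \draw (\j,0.04)--(\j,-0.04) node[below]{\j};
\draw[dotted] (-1.2,1) node[left]{$V$}--(7.2,1);
\draw[thick] (-0.724,0)--(-0.318,0.452)--(-0.159,0.275)--(0.491,1)--(1.509,1)--(2.159,0.275)--(2.318,0.452)--(2.724,0);
\node at (-1.8,0.45){III};
\end{scope}
\end{tikzpicture}
\caption{Optimal trap velocity for frictionless transport with equal speed limits. Type I: $r=\pi/2$, $\gamma=55\pi/18$. Type II: $r=3\pi/2$, $\gamma=343\pi/54$. Type III: $r\approx2.816$, $\gamma\approx6.741$.}
\label{fig:types}
\end{figure}

All three types occur already for $\varepsilon=0$ and $b=r$, as Fig.~\ref{fig:types} shows. For $r=\pi/2$ and $\gamma=55\pi/18$, the minimum time is $4\pi$ and the solution is of type I, with $n=2$ and $\delta=\pi/3$. For $r=3\pi/2$ and $\gamma=343\pi/54$, it is $8\pi$ and the solution is of type II, with $n=4$ and $\delta=\pi/3$. The third example has $n=2$, $t_1=-1$, $t_2=t_3=-1/2$, $t_4\approx1.543$ and $T\approx10.830$. There the trap accelerates to $0.45V$, brakes to $0.27V$, and only then goes to full speed. In general, type III occurs at each of the durations $T=2r+2\pi j$, $j=1,2,\ldots$, provided $1-\cos r>\varepsilon$, since then $\sigma=r$.

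The two known solutions are recovered for $\varepsilon=0$. If $r$ and $b$ are large compared with $T$, then $n=1$, $\kappa=\delta$ and $\eta=0$. Point 2 becomes
\begin{equation*}
\cos\delta=\cos^2(T/4),\qquad D(T)=T^2/4-2\delta^2,
\end{equation*}
which is the law of \cite{Heg23,Kep26}. If instead $b=r\to0$ with $T\notin2\pi\mathbb{Z}$ fixed, then (\ref{deltaI}) tends to $\arcsin((\sin\sigma)/2n)<\sigma$. So for small $r$ the solution is given by (\ref{deltaI}) and (\ref{DI}), and for $n=1$ point 2 yields the same formulas. In the limit,
\begin{equation*}
2n\sin\delta=\sin\sigma,\qquad \gamma=T-4n\delta .
\end{equation*}
In terms of the duration $\tau_1=\sigma-\delta$ of the first forward run, these equations read
\begin{equation*}
\frac{2\tau_1+2(n-1)\pi-\gamma}{2n-1}=2\delta=2\tan^{-1}\left(\frac{\sin\tau_1}{2n-\cos\tau_1}\right),
\end{equation*}
which is the transcendental equation in the main theorem of \cite{SL}.

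We close with the behavior at long distances, where the three types obey a common law.

\begin{cor}[Long transports]
\label{kepler}
Let $T$ be the minimum time, let $S=(F_0-\varepsilon)_+$, and suppose that $n\ge4$ in (\ref{ngamma}). Then
\begin{equation}
\label{bounds}
\frac{2S}{r}\le T-\gamma-r\le\left(1+\frac{3}{n-2}\right)\frac{2S}{r}.
\end{equation}
For fixed $r,b,\varepsilon$ and all sufficiently large $\gamma$, the optimal trap velocity is nonnegative throughout.
\end{cor}

\begin{IEEEproof}
Both claims are clear if $S=0$, so let $S>0$. For the optimal profile $w$,
\begin{equation*}
r(T-\gamma-r)=\int(w_0-w)\,dt\ge\int(w_0-w)\cos t\,dt=2S .
\end{equation*}
For the upper bound, use (\ref{Gtop}) to choose $\delta\le\pi/2$ with $(n-2)G(\delta)=S$. Cutting notches of this size out of $w_0$ at $2\pi,\ldots,2(n-2)\pi$ gives an admissible profile. By concavity of the sine,
\begin{equation*}
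G(\delta)=\int_\eta^\delta\sin t\,dt\ge\frac{\sin\delta}{2\delta}(\delta^2-\eta^2)\ge\frac{\delta}{\pi}\min\{\delta,r\}.
\end{equation*}
The first inequality shows that the area removed is at most $2S\delta/\sin\delta\le2S(1+\delta^2/3)$. The second, together with $S\le\min\{2,r\}$ and $\delta\le\pi/2$, gives $\delta^2\le2\pi/(n-2)$. This proves (\ref{bounds}).

For the optimal profile itself, (\ref{f}) gives $(n-2)G(\delta)\le2$ in all three types. As $\gamma\to\infty$ we therefore have $\delta\to0$, hence $\theta\to0$ and $\zeta\to0$. Every local minimum of $w$ between its first and last bang arcs is at least $r-2\zeta$, which is eventually positive.
\end{IEEEproof}

For frictionless transport, write $\gamma=2(\rho-1)\pi+\bar\gamma$ with $\rho$ an integer and $0<\bar\gamma\le2\pi$. For $n\ge4$ we have $T=r+2(\rho-1)\pi+2\tau$, and (\ref{F0}) and (\ref{bounds}) give
\begin{equation}
0\le\tau-e_r\sin\tau-\frac{\bar\gamma}{2}\le\frac{3e_r}{n-2},\qquad e_r=\frac{|\sin(r/2)|}{r/2}<1 .
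\end{equation}
Thus $\tau$ lies within $3e_r/[(1-e_r)(n-2)]$ of the root of Kepler's equation $\tau-e_r\sin\tau=\bar\gamma/2$, whatever the backward speed limit. The limiting equation obtained in \cite{SL} is the case of eccentricity one.

\section{Conclusion}

We determined the fastest rest-to-rest transport of a harmonic trap under simultaneous bounds on its velocity and on the magnitude of its acceleration, for every distance and every tolerance on the final excitation. The solution is unique, and it connects the two previously known solutions, in which only one of the bounds is present. For types I and II the switching times are elementary functions of the duration. In the other nontrivial cases they are obtained from scalar equations with unique roots.

The proof uses time-reversal symmetry to reduce the excitation constraint to one real condition. Unequal limits on acceleration and deceleration, or damping of the oscillator, break this symmetry and are not covered here. Neither are anharmonic traps or several vibrational modes.

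\begin{thebibliography}{99}

\bibitem{Qi21}
L.~Qi, J.~Chiaverini, H.~Espin\'os, M.~Palmero, and J.~G. Muga, ``Fast and robust particle shuttling for quantum science and technology'', e-print arXiv:2104.07362, 2021.

\bibitem{Reichle06}
R.~Reichle \emph{et al.}, ``Transport dynamics of single ions in segmented microstructured Paul trap arrays'', \emph{Fortschr. Phys.}, vol. 54, pp.~666--685, 2006.

\bibitem{Couvert08}
A.~Couvert, T.~Kawalec, G.~Reinaudi, and D.~Gu\'ery-Odelin, ``Optimal transport of ultracold atoms in the non-adiabatic regime'', \emph{Europhys. Lett.}, vol. 83, 13001, 2008.

\bibitem{Torrontegui11}
E.~Torrontegui, S.~Ib\'a\~nez, X.~Chen, A.~Ruschhaupt, D.~Gu\'ery-Odelin, and J.~G. Muga, ``Fast atomic transport without vibrational heating'', \emph{Phys. Rev. A}, vol. 83, 013415, 2011.

\bibitem{SL}
D.~Stefanatos and J.-S. Li, ``Minimum-time quantum transport with bounded trap velocity'', e-print arXiv:1107.1691, 2011.

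\bibitem{Ch75}
F.~L. Chernous'ko, ``Optimum translation of a pendulum'', \emph{J. Appl. Math. Mech.}, vol. 39, no. 5, 1975.

\bibitem{CAS80}
F.~L. Chernous'ko, L.~D. Akulenko, and B.~N. Sokolov, \emph{Control of Oscillations} (in Russian). Moscow: Nauka, 1980.

\bibitem{Stein23}
A.~Stein and T.~Singh, ``Minimum time control of a gantry crane system with rate constraints'', \emph{Mech. Syst. Signal Process.}, vol. 190, 2023.

\bibitem{Heg23}
G.~C. Hegerfeldt, ``Time-optimal transport of a harmonic oscillator: Analytic solution'', e-print arXiv:2301.01112, 2023.

\bibitem{Kep26}
M.~Keppler, ``Time-optimal control of one-mode flexible structures: Analytical solution and the cost of flexibility'', e-print arXiv:2608.11360, 2026.

\bibitem{Auernig87}
J.~W. Auernig and H.~Troger, ``Time optimal control of overhead cranes with hoisting of the load'', \emph{Automatica}, vol. 23, pp.~437--447, 1987.

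\bibitem{Zhang14}
X.~Zhang, Y.~Fang, and N.~Sun, ``Minimum-time trajectory planning for underactuated overhead crane systems with state and control constraints'', \emph{IEEE Trans. Ind. Electron.}, vol. 61, no. 12, pp.~6915--6925, 2014.

\bibitem{Chen11}
X.~Chen, E.~Torrontegui, D.~Stefanatos, J.-S. Li, and J.~G. Muga, ``Optimal trajectories for efficient atomic transport without final excitation'', \emph{Phys. Rev. A}, vol. 84, 043415, 2011.

\bibitem{Ding20}
Y.~Ding, T.-Y. Huang, K.~Paul, M.~Hao, and X.~Chen, ``Smooth bang-bang shortcuts to adiabaticity for atomic transport in a moving harmonic trap'', e-print arXiv:2002.11605, 2020.

\bibitem{Leach77}
P.~G.~L. Leach, ``Invariants and wavefunctions for some time-dependent harmonic oscillator-type Hamiltonians'', \emph{J. Math. Phys.}, vol. 18, pp.~1902--1907, 1977.

\bibitem{Hartl95}
R.~F. Hartl, S.~P. Sethi, and R.~G. Vickson, ``A survey of the maximum principles for optimal control problems with state constraints'', \emph{SIAM Rev.}, vol. 37, pp.~181--218, 1995.

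\end{thebibliography}

\end{document}
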